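# Occluders for Which No Stationary Sampling Pattern Converges Faster than Random Jitter

Claude

*Autonomous unpublished manuscript*

Random jittering integrates a visibility function of finite perimeter in $d$ dimensions with mean squared error $O(n^{-1-1/d})$. We ask whether this rate can always be improved by adapting the correlations of a pattern to the shape, size, and orientation of the occluder, and show that it cannot. In the plane, we prove that the gap between three mutually tangent equal discs has a Fourier transform of modulus comparable to $(1+|\xi|)^{-3/2}$ at every frequency. Hence no stationary pattern with finite second moments improves the rate for this one integrand, even with signed weights and bias. For nonnegative weights, the same holds for a class of convex occluders, the Reuleaux polygons. In every dimension $d\ge2$, we also construct one set of finite perimeter in the unit torus for which no randomly shifted $n$-point rule improves the rate. Thus translates of a single set suffice for the sharp Beck–Montgomery discrepancy bound, without averaging over dilations or rotations.

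Additional Key Words and Phrases: Monte Carlo integration, point processes, jittered sampling, visibility, discrepancy, lower bounds

## 1. INTRODUCTION

The variance of an integral estimate computed with a stationary point process is determined by the integrand, the intensity, and the pair correlation function. Öztireli [2016] used this fact to compare correlated jittering patterns for soft shadows. He found that merely rotating a jittered grid to suit the occluder can give large gains, and proposed the adaptation of correlations to integrands as a general goal.

For some integrands, adaptation changes the convergence rate itself. A parallelogram, for example, is integrated exactly by a suitable randomly shifted lattice. It is natural to hope that every fixed occluder has some pattern that converges faster than random jittering. The classical lower bounds do not exclude this, because they average over occluders of different sizes. A pattern designed for one size can try to hide its spectrum in the zeros of the integrand's Fourier transform.

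In this paper we construct occluders that leave a pattern nowhere to hide. Our contributions are:

- An explicit planar set whose Fourier transform has no real zeros and decays at the same exact rate in all directions (Theorem 1). For this set, every stationary weighted pattern of intensity $\lambda\ge1$ has error at least $c\lambda^{-3/2}$ (Theorem 2).
- The same lower bound for every Reuleaux polygon, assuming nonnegative weights (Theorem 3).
- A set of finite perimeter in the $d$-dimensional torus, for each $d\ge2$, on which every randomly shifted $n$-point rule with real weights has error at least $cn^{-1-1/d}$ (Theorem 4).

Random jittering attains all of these bounds up to constant factors.

## 2. RELATED WORK

**Convergence rates in rendering** Mitchell [1996] described the rate of jittered sampling for integrands with edges. Pilleboue et al. [2015] related convergence rates to radial power spectra. Ramamoorthi et al. [2012], Öztireli [2016], and Singh and Jarosz [2017] showed how much can be gained by matching a pattern to the light or the occluder. We bound what any such matching can achieve.

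**Lower bounds with averaging** Beck [1987] and Montgomery [1994] proved that the mean squared counting error of $n$ points is at least of order $n^{1-1/d}$ when the test sets are translated and dilated (and rotated, if they are not balls). Montgomery showed that two radii suffice for discs. Björklund and Byléhn [2024] obtained the corresponding bound for stationary random measures along some sequence of radii.

**Lower bounds without averaging** The averaging cannot simply be dropped. For balls in dimensions $d\equiv1\pmod 4$, grids beat the bound along a subsequence [Parnovski and Sobolev 2001; Chen and Travaglini 2009]. For certain piecewise smooth convex sets in the plane, the order falls from $n^{1/2}$ to $n^{2/5}$ even when dilations are kept [Brandolini and Travaglini 2022].

The closest earlier result is due to Bilyk et al. [2023]. On the sphere $S^d$ with $d\not\equiv1\pmod4$, they prove the sharp bound for caps of one specially chosen radius, by bounding all Gegenbauer coefficients from below. They note that the need to average over sizes had been an open question in the flat settings too. We follow their general plan of bounding a transform pointwise, but obtain the bound by choosing the shape. We know of no earlier set in $\mathbb R^d$ or the torus, $d\ge2$, whose translates were shown to have this exact order.

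**Tools** Our planar identity is of the kind behind Pólya's [1949] criterion for positive Fourier transforms. The curves involved are projective hedgehogs [Langevin et al. 1988]. Lemma 1 is the classical empty-cell argument, and Section 4.3 adapts the Cassels–Montgomery positivity argument [Montgomery 1994]. The repeated random correction in Appendix A.3 is in the spirit of de Leeuw et al. [1977], although here it must produce an integer-valued function of bounded variation.

## 3. PRELIMINARIES

We write $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and
$$\alpha=(d+1)/2 .$$
The positive constants $c,C$ may change from line to line and never depend on the sampling pattern.

### 3.1 Patterns and Error

A *stationary pattern* is a random locally finite set of points $x_i$ with real weights $w_i$, whose joint law is translation invariant. Its intensity $\lambda$ is the expected number of points per unit volume. The weights may depend on the whole configuration. We assume throughout that $\sum_{x_i\in B}|w_i|$ has a finite second moment for bounded $B$.

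For bounded $f$ of bounded support, put $\hat I(f)=\sum w_if(x_i)$. There is a measure $\sigma\ge0$, depending only on the pattern, such that
$$\operatorname{err}(f):=\mathbb E\Big|\hat I(f)-\int f\Big|^2=\int|\hat f|^2\,d\sigma \tag{1}$$
[Daley and Vere-Jones 2003, Ch. 8]. Bias is included in the atom of $\sigma$ at the origin. For $w_i=1/\lambda$, this is the spectral form of Equation 7 of Öztireli [2016].

A *shifted $n$-point rule* consists of $n$ weighted points in $\mathbb T^d$, all moved by one uniform random vector. Its periodic extension is a stationary pattern of intensity at most $n$. The measure $\sigma$ then has mass $|\sum_i w_ie(k\cdot x_i)-\delta_{k,0}|^2$ at each $k\in\mathbb Z^d$.

Some translation invariance is essential: a rule that knows the position of the occluder can be exact with one weighted point.

### 3.2 Random Jitter

Let $f$ be the indicator of a bounded set of finite perimeter, so that $\|f(\cdot+y)-f\|_2^2\le C|y|$. Place one uniform point of weight $1/\lambda$ in each cell of a randomly shifted cubic grid with cell volume $1/\lambda$. If $U,U'$ are independent and uniform in a cell, then
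$$\operatorname{err}(f)=\frac1{2\lambda}\,\mathbb E\|f(\cdot+U)-f(\cdot+U')\|_2^2\le C\lambda^{-1-1/d}. \tag{2}$$
The same computation applies on $\mathbb T^d$, with $n$ cells of equal volume and diameter $O(n^{-1/d})$.

### 3.3 Unavoidable Spectral Mass

Fix a smooth $\varphi\ge0$ with integral $1$ and compact support of volume at most $1/2$. For $K\ge1$ let $\varphi_K(x)=K^d\varphi(Kx)$. Then
$$|\hat\varphi_K(\xi)|^2\le CK^{d+1}(1+|\xi|)^{-d-1}. \tag{3}$$

**LEMMA 1.** *Let $\lambda\ge1$. Every stationary pattern of intensity at most $\lambda$ satisfies*
$$\int(1+|\xi|)^{-d-1}d\sigma\ge c\lambda^{-1-1/d}.$$

*Proof.* Take $K=\lambda^{1/d}$. With probability at least $1/2$ the support of $\varphi_K$ contains no point, and then $\hat I(\varphi_K)=0$. Hence $\operatorname{err}(\varphi_K)\ge1/2$. Now apply (1) and (3). ∎

## 4. PLANAR OCCLUDERS

Let $T$ be the bounded region enclosed between three mutually tangent unit discs. A *Reuleaux polygon* is a convex set of constant width $1$ bounded by finitely many arcs of radius $1$. We treat these shapes together.

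### 4.1 A Fourier Transform without Zeros

Let $R$ be a Reuleaux polygon. For all but finitely many angles $\phi$, exactly one of $\phi$ and $\phi+\pi$ is an outer normal direction of an arc of $\partial R$. Put $\epsilon(\phi)=1$ in the first case and $\epsilon(\phi)=-1$ in the second, and define a curve by
$$x'(\phi)=\epsilon(\phi)(-\sin\phi,\cos\phi).$$

Over a period of length $\pi$, this curve runs once through a translate of each arc of $\partial R$, in the same direction of travel. It is therefore closed. Let $W$ be minus its winding number. For the Reuleaux triangle we have $\epsilon=\operatorname{sgn}\cos3\phi$, and the curve is $\partial T$ traversed clockwise. In that case $W=1_T$.

**THEOREM 1.** *For every Reuleaux polygon and all $\xi\in\mathbb R^2$,*
$$c(1+|\xi|)^{-3/2}\le|\hat W(\xi)|\le C(1+|\xi|)^{-3/2}.$$
*In particular, these bounds hold for $\hat 1_T$.*

*Proof.* Let $\xi\ne0$ have direction $\theta$, and put $\omega=2\pi|\xi|$. Use positively oriented coordinates $(t,y)$ with origin $x(\theta)$ and $t$-axis along $\xi$. At the point $x(\theta+s)$, $0\le s\le\pi$, we have $t'=-\epsilon\sin s$ and $y'=\epsilon\cos s$. Thus $dy=-\cot s\,dt$, whatever the sign $\epsilon$. Green's formula gives
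$$\int W\cos(\omega t)\,dt\,dy=-\oint\frac{\sin\omega t}{\omega}\,dy=\int_0^\pi\cot s\;d\!\left(\frac{1-\cos\omega t(s)}{\omega^2}\right).$$
We integrate by parts. There are no boundary terms, because $t(s)$ vanishes to second order at $s=0$ and $s=\pi$. This yields
$$\operatorname{Re}\big[e(\xi\cdot x(\theta))\,\hat W(\xi)\big]=\frac1{\omega^2}\int_0^\pi\frac{1-\cos\omega t(s)}{\sin^2s}\,ds. \tag{4}$$

The integrand is nonnegative. Let $s_0$ be half the smallest angle subtended by an arc. The sign $\epsilon$ is constant for $s\in(0,s_0)$ or for $s\in(\pi-s_0,\pi)$, and by symmetry we may assume the former. There $u:=|t|=1-\cos s$ and $\sin^2s\le2u$. So (4) is at least
$$\frac1{\omega^2}\int_0^{1-\cos s_0}\frac{1-\cos\omega u}{(2u)^{3/2}}\,du\ge c\min(1,\omega^{-3/2}).$$
Continuity covers $\xi=0$.

For the upper bound, let $A_1,\dots,A_m$ be the arcs of $\partial R$, with outer normal $\nu$, and put
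$$G_j(\xi)=\frac{-1}{2\pi i|\xi|^2}\int_{A_j}(\xi\cdot\nu)\,e(-\xi\cdot x)\,ds .$$
If the curve contains the translate $A_j+b_j$, the divergence theorem gives
$$\hat1_R=\sum_jG_j,\qquad \hat W=-\sum_je(-\xi\cdot b_j)\,G_j. \tag{5}$$
By van der Corput's lemma [Stein 1993, Ch. VIII], $|G_j(\xi)|\le C|\xi|^{-3/2}$. Since $\hat W$ is also bounded, the claim follows. ∎

### 4.2 The Gap between Three Discs

Combining (1), Lemma 1, and Theorem 1 proves the following.

**THEOREM 2.** *Every stationary pattern in the plane of intensity $\lambda\ge1$, with arbitrary real weights, satisfies $\operatorname{err}(1_T)\ge c\lambda^{-3/2}$.*

### 4.3 Convex Occluders

For $R$ itself we do not use a lower bound at every frequency. By (5), however, $\hat1_R$ is close to $-\hat W$ wherever all the phases $e(\xi\cdot b_j)$ are close to $1$. A pattern with nonnegative weights cannot avoid those frequencies.

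**THEOREM 3.** *For each Reuleaux polygon $R$, every stationary pattern in the plane of intensity $\lambda\ge1$ with nonnegative weights satisfies $\operatorname{err}(1_R)\ge c_R\lambda^{-3/2}$.*

*Proof.* Let $\mathcal B$ be the set of $\xi$ for which every $\xi\cdot b_j$ is within $\delta$ of an integer. On $\mathcal B$, Equation 5 gives $|\hat1_R+\hat W|\le C\delta|\xi|^{-3/2}$. Use continuity near the origin and Theorem 1 elsewhere. For a small fixed $\delta$, we obtain
$$|\hat1_R(\xi)|\ge c(1+|\xi|)^{-3/2}\qquad(\xi\in\mathcal B). \tag{6}$$

Define
$$p(\xi)=\prod_{j=1}^m(\cos\pi\xi\cdot b_j)^{2M}-(\cos\pi\delta)^{2M}.$$
Then $p\le1$ everywhere and $p\le0$ outside $\mathcal B$. The product expands into exponentials with nonnegative coefficients, and its constant term is at least $(2M+1)^{-m}$. For a large fixed integer $M$ we therefore have a finite sum $p(\xi)=\sum_yp_y\,e(\xi\cdot y)$ with all $p_y\ge0$ and $p_0>0$.

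We may assume $\operatorname{err}(1_R)\le|R|^2/4$. The mean weight per unit volume is then at least $1/2$. Let $\sigma'$ be the measure with $\mathbb E|\hat I(f)|^2=\int|\hat f|^2d\sigma'$. It agrees with $\sigma$ away from the origin, and
$$\sigma'(\{0\})\le\mathbb E\,\hat I(1_R)^2/|R|^2\le9/4.$$
By (3) and (6),
$$\int p\,|\hat\varphi_K|^2d\sigma'\le\tfrac94+CK^3\operatorname{err}(1_R).$$

Because the weights are nonnegative, the left side equals
$$\sum_yp_y\,\mathbb E\big[\hat I(\varphi_K)\hat I(\varphi_K(\cdot+y))\big]\ge p_0\,\mathbb E\,\hat I(\varphi_K)^2\ge p_0\frac{(\mathbb E\,\hat I(\varphi_K))^2}{\mathbb P(\hat I(\varphi_K)\ne0)}\ge\frac{p_0K^2}{2\lambda}.$$
Taking $K^2=6\lambda/p_0$ completes the proof. ∎

**Remark** The proofs apply to any fixed invertible affine image of $T$ or $R$, with different constants. In particular, the occluders can be scaled to fit in the unit square.

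## 5. OCCLUDERS IN ALL DIMENSIONS

Equation 4 relies on a closed curve with exactly one tangent line in each direction. In higher dimensions we use a different construction, on the torus.

**THEOREM 4.** *For every $d\ge2$ there is a set $E\subset\mathbb T^d$ of finite perimeter such that, for all $n\ge1$, all points $x_1,\dots,x_n$, and all real weights,*
$$\int_{\mathbb T^d}\Big|\sum_{i=1}^nw_i1_E(x_i+t)-|E|\Big|^2dt\ge c\,n^{-1-1/d}.$$

Call a function on $\mathbb T^d$ *layered* if it is bounded, integer valued, and of bounded variation. Put $\eta=1/(2d)$. Given finitely many hyperplanes through the origin, call $k\in\mathbb Z^d$ *regular* if its distance from each of them is at least $|k|^{1-\eta}$.

The proof has two ingredients. Finitely many curved sheets supply the regular frequencies (Appendices A.1 and A.2). Small random grains at all scales supply the rest (Appendix A.3).

**LEMMA 2.** *There are a layered function $f_0$, finitely many hyperplanes, and constants $c_0,C_0>0$ such that $|\hat f_0(k)|\le C_0|k|^{-\alpha}$ for all $k\neq0$, and $|\hat f_0(k)|\ge c_0|k|^{-\alpha}$ for all large regular $k$.*

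**LEMMA 3.** *Given finitely many hyperplanes and $A_0,\varepsilon>0$, there are a layered function $u$ and a set $Z\subset\mathbb Z^d\setminus\{0\}$ containing all large irregular $k$, such that $|\hat u(k)|\ge A_0|k|^{-\alpha}$ on $Z$ and $|\hat u(k)|\le\varepsilon|k|^{-\alpha}$ at all other $k\ne0$.*

*Proof of Theorem 4.* Take $A_0=2C_0$ and $\varepsilon=c_0/2$. Then $f=f_0+u$ satisfies $|\hat f(k)|\ge c|k|^{-\alpha}$ for all large $k$. After adding an integer, we have $0\le f\le m$ for some $m$.

We lay the level sets of $f$ side by side. Choose an integer $q$ with $q^d\ge m$ and distinct $z_1,\dots,z_m\in\{0,\dots,q-1\}^d$, and set
$$E=\bigcup_{l=1}^m\frac1q\Big(z_l+\{x\in[0,1)^d:f(x)\ge l\}\Big).$$
This set has finite perimeter by the coarea formula, and $\hat1_E(qk)=q^{-d}\hat f(k)$. For a large multiple $q'$ of $q$, it follows that
$$|\hat1_E(q'k)|\ge c(1+|k|)^{-\alpha}\qquad\text{for all }k\in\mathbb Z^d.$$
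Keeping only these frequencies in Parseval's identity shows that the error is at least
$$c\sum_k(1+|k|)^{-d-1}\Big|\sum_iw_ie(k\cdot q'x_i)-\delta_{k,0}\Big|^2 .$$
Apply Lemma 1 to the shifted rule with points $q'x_i$. ∎

**Remark** The theorem fails for $d=1$. A set of finite perimeter is then a finite union of intervals. By Dirichlet's theorem, there are infinitely many $n$ for which all their lengths are within $o(1/n)$ of multiples of $1/n$. For those $n$, uniform jittering has error $o(n^{-2})$.

## 6. APPLICATION TO VISIBILITY SAMPLING

**Limits of adaptation** For a flat occluder parallel to the light and the receiver, moving across the receiver translates the visibility function. If the occluder has the shape $T$, then (2) and Theorem 2 show that the best error over all stationary patterns has order exactly $\lambda^{-3/2}$. Rotating or shearing a grid, using blue noise, optimizing the pair correlation function, and accepting bias can all gain at most a constant factor.

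**A single benchmark** Suppose $|\hat f(\xi)|\le C_f(1+|\xi|)^{-3/2}$, as holds for a smooth convex occluder of positive curvature under a smooth light. Equation 1 and Theorem 1 give, for *each* stationary pattern,
$$\operatorname{err}(f)\le C\,C_f^2\operatorname{err}(1_T).$$
For discs $B_r$, the Bessel asymptotics show that $\int_0^1|\hat1_{B_r}(\xi)|^2dr$ is comparable to $(1+|\xi|)^{-3}$. Hence
$$c\operatorname{err}(1_T)\le\int_0^1\operatorname{err}(1_{B_r})\,dr\le C\operatorname{err}(1_T).$$
The one occluder $T$ thus measures the classical size-averaged error of every pattern, up to absolute constants.

**Discrepancy** With $w_i=1/n$, Theorem 4 and (2) show that the optimal $L^2$ discrepancy for translates of $E$ has order exactly $n^{1/2-1/(2d)}$. This includes the dimensions $d\equiv1\pmod4$, where balls fail. In the plane, $E$ can be replaced by a scaled copy of $T$ or of the Reuleaux triangle.

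## 7. CONCLUSIONS AND FUTURE DIRECTIONS

Adapting correlations to a known shape cannot improve on the rate of random jittering for all shapes. We proved this for stationary patterns in the plane, and for shifted rules on the torus in every dimension $d\ge2$. Two questions remain.

**Simpler shapes** The set in Theorem 4 is built randomly and has structure at all scales, and its bound covers only patterns of unit period. For $d\ge3$ we do not know a bounded piecewise smooth example, or one that works for all stationary patterns.

**Signed weights** The proof of Theorem 3 uses positivity. We do not know whether negative weights can help for a Reuleaux polygon.

## APPENDIX

## A. CONSTRUCTION OF THE LAYERED FUNCTIONS

### A.1 Fourier Transforms of Curved Faces

Fix $a_1,\dots,a_d\in\mathbb R^d$ such that any $d$ of the vectors $e_1,\dots,e_d,a_1,\dots,a_d$ are linearly independent. Put $\ell_j(\xi)=a_j\cdot\xi$. By compactness there is $\kappa>0$ such that, for every $\xi$,
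$$\text{at most } d-1 \text{ of the } 2d \text{ numbers } |\xi_j|,\ |\ell_j(\xi)| \text{ are below } \kappa|\xi|. \tag{7}$$

Define
$$\Psi_\gamma(x)=x+\gamma\sum_ja_j\operatorname{dist}(x_j,\mathbb Z)^2,\qquad0<\gamma\le\gamma_0.$$
Here $\gamma_0$ is a small constant. In particular, $\Psi_\gamma-\mathrm{id}$ has supremum and Lipschitz constant at most $1/10$, and $\gamma|\ell_j(\xi)|\le\kappa|\xi|/2$.

The *$i$-th face* is the image under $\Psi_\gamma$ of $\{x\in[-\frac12,\frac12]^d:x_i=0\}$. By the divergence theorem, each translate of this face in the boundary of a region contributes to the region's Fourier transform a unimodular multiple of
$$H_{i,\gamma}(\xi)=\frac1{2\pi|\xi|}\int_{[-\frac12,\frac12]^{d-1}}P(x)\prod_{j\ne i}e\big(-\xi_jx_j-\gamma\ell_j(\xi)x_j^2\big)\,dx .$$
The polynomial $P$ is the inner product of $\xi/|\xi|$ with the area normal. It has bounded degree and coefficients, and $P=\xi_i/|\xi|+O(\gamma)$.

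**LEMMA 4.** *Let $|\xi|\ge1$. For (b) and (c), let $0<\tau\le1$ with $\gamma\tau|\xi|\ge1$, and put $\mathcal E=(\gamma\tau)^{-d/2}|\xi|^{-\alpha-1/2}$. With constants independent of $\gamma$ and $\tau$:*

*(a) $|H_{i,\gamma}|\le C\gamma^{-(d-1)/2}|\xi|^{-\alpha}$.*

*(b) If all $|\ell_j|\ge\tau|\xi|$, and $|\xi_j|\ge\gamma|\ell_j|+\tau|\xi|$ for some $j\ne i$, then $|H_{i,\gamma}|\le C\mathcal E$.*

*(c) If $|\xi_j|\le\gamma|\ell_j|-\tau|\xi|$ for all $j\ne i$, then $|H_{i,\gamma}|\ge c\gamma^{-(d-1)/2}|\xi|^{-\alpha}-C\mathcal E$.*

*Proof.* Each monomial of $P$ gives a product of integrals
$$J_m=\int_{-1/2}^{1/2}x^me(-ax-bx^2)\,dx,\qquad a=\xi_j,\quad b=\gamma\ell_j.$$
Van der Corput's lemma gives $|J_m|\le C|b|^{-1/2}$, and also $|J_m|\le C/(|a|-|b|)$ if $|a|>|b|$. If $|a|<|b|$, then
$$J_m=\zeta\,(2|b|)^{-1/2}x_*^m+O\big(1/(|b|-|a|)\big), \tag{8}$$
where $x_*=-a/(2b)$ and $\zeta$ is unimodular and independent of $m$. To see this, integrate the part $x^m-x_*^m$ by parts, and extend the remaining Fresnel integral to the whole line.

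For (a), Equation 7 shows that at least $d-1$ of the numbers $|\xi_j|,|\ell_j|$ with $j\ne i$ are at least $\kappa|\xi|$. An index with large $|\xi_j|$ accounts for at most two of them and contributes a factor $C|\xi|^{-1}$. An index with only $|\ell_j|$ large accounts for one and contributes $C(\gamma|\xi|)^{-1/2}$. The other factors are bounded.

For (b), one factor is at most $C(\tau|\xi|)^{-1}$, and each of the other $d-2$ is at most $C(\gamma\tau|\xi|)^{-1/2}$.

For (c), we have $|\xi_j|\le C\gamma|\xi|$ for $j\ne i$, so $|P|\ge1/2$. By (7), all $|\ell_j|\ge\kappa|\xi|$. Multiplying the expansions (8), the integral has a main term of modulus $|P(x_*)|\prod_{j\neq i}(2\gamma|\ell_j|)^{-1/2}$ and an error $O((\gamma\tau|\xi|)^{-d/2})$. ∎

### A.2 Proof of Lemma 2

Take $\gamma=\gamma_0$. Fix $\gamma'<\gamma$ so small that the main term in (c) for $\gamma'$ is at least twice the bound (a) for $\gamma$. Let $B\subset\mathbb T^d$ be the region between the disjoint Lipschitz graphs $\Psi_\gamma(\{x_d=0\})$ and $\Psi_{\gamma'}(\{x_d=\frac12\})$. Then $\hat1_B(k)$ is a sum of unimodular multiples of $H_{d,\gamma}(k)$ and $H_{d,\gamma'}(k)$. In particular, it is $O(|k|^{-\alpha})$.

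Consider the hyperplanes $\ell_j=0$, $\xi_j=\pm\gamma\ell_j$, and $\xi_j=\pm\gamma'\ell_j$. Suppose $k$ is large and at distance at least $c|k|^{1-\eta}$ from all of them. Then (b) or (c) applies to each of the two terms with $\tau=c'|k|^{-\eta}$, and $\mathcal E=O(|k|^{-\alpha-1/4})$. With
$$\Gamma=\{\xi:|\xi_j|<\gamma|\ell_j(\xi)|\text{ for all }j<d\},$$
we obtain
$$|\hat1_B(k)|\ge c|k|^{-\alpha}\ \text{ if }k\in\Gamma,\qquad \hat1_B(k)=o(|k|^{-\alpha})\ \text{ if }k\notin\Gamma. \tag{9}$$

The cone $\Gamma$ contains neighborhoods of $\pm e_d$. Let $D_i$ exchange coordinates $i$ and $d$ and then multiply the last coordinate by a large fixed integer. Every $\xi\ne0$ then has $D_i\xi\in\Gamma$ for some $i$. The function
$$f_i(y)=\#\{x\in B:D_i^{\mathsf T}x=y\text{ in }\mathbb T^d\}$$
is layered, and $\hat f_i(k)=|\det D_i|\,\hat1_B(D_ik)$.

Set $f_0=\sum_{i=1}^dM^if_i$ for a large integer $M$. Take as hyperplanes the preimages of those above under all the $D_i$. For a large regular $k$, consider the largest $i$ with $D_ik\in\Gamma$. By (9), its term dominates the sum of the earlier terms, and the later terms are $o(|k|^{-\alpha})$. ∎

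### A.3 Proof of Lemma 3

Put $\beta=\eta/4$ and $A=2^{\alpha+1}(A_0+1)$, and assume $\varepsilon\le1$. Starting from $u=0$, we add a random increment $\Delta_K$ for each power of three $K\ge K_0$, in increasing order. Each increment is a finite signed sum of indicators. We maintain the bounds
$$\|u\|_\infty\le2m_0,\qquad|\hat u(k)|\le C_1|k|^{-\alpha}\quad(k\ne0), \tag{10}$$
where $m_0=\lceil2(d+1)/\beta\rceil$ and $C_1=(2\sqrt d)^\alpha A+1$. We stop as soon as one of the estimates below fails, and show that with positive probability this never happens.

The symbol $\lesssim$ hides a factor $C(\log K)^C$ independent of $K_0$. We use Bernstein's inequality in the following form. Let $X$ be a sum of independent terms, or a sum over a Poisson process. If the terms are bounded by $a$ and their second moments total at most $b^2$, then $|X-\mathbb EX|\lesssim a+b$ except with probability $Ce^{-c\log^2K}$. At each stage we apply it to polynomially many sums.

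**The signal** Let $L$ be the largest power of three with $L^d\le K^{\alpha-\beta}$, so that $L\le K^{1-\eta}$. The shell $\{k\in\mathbb Z^d:K/2<|k|_\infty<3K/2\}$ is a disjoint union of blocks $Lz+\{|k|_\infty<L/2\}$ with $z\in\mathbb Z^d$. Let $Z_K$ be the union of the blocks that contain an irregular point. They form $J\le CK^{d-\eta}L^{-d}$ pairs $\pm Q_b$.

With independent uniform $t_b\in\mathbb T^d$, define the real function
$$s(x)=AK^{-\alpha}\sum_{b=1}^J\ \sum_{k\in Q_b\cup-Q_b}e\big(k\cdot(x-t_b)\big).$$

The Dirichlet kernel of length $L$ has modulus at most $\min(L,1/(2\operatorname{dist}(x,\mathbb Z)))$. This is at most $5\sum_{2^i\le L}F_{2^i}(x)$, where $F_N$ is the Fejér kernel. Taking tensor products gives
$$|s|\le S:=\sum_bS_0(\cdot-t_b),$$
where $S_0\ge0$ has spectrum in $|k|_\infty<L$. Since $2\alpha=d+1$,
$$\|S_0\|_1\lesssim K^{-\alpha},\qquad\|S_0\|_\infty\lesssim K^{-\beta},\qquad\|S\|_1\lesssim JK^{-\alpha}\lesssim K^{-1-3\beta}. \tag{11}$$
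The maximum of $S$ is at most twice its maximum on a suitable grid of $O(L^d)$ points. Bernstein's inequality on that grid gives $\|S\|_\infty\lesssim K^{-\beta}$.

**The restoring term** To keep $u$ bounded, we aim for the density
$$v=s-Su$$
in place of $s$. It satisfies $v\le0$ where $u\ge1$, and $v\ge0$ where $u\le-1$. Moreover $\|v\|_1\lesssim K^{-1-3\beta}$, and $\|v\|_\infty\le K^{-\beta/2}$ for large $K_0$.

Put $D=d^2+2d+2$. We claim that
$$|\widehat{Su}(k)|\lesssim K^{-\beta}|k|^{-\alpha}\qquad(0<|k|\le K^D). \tag{12}$$
Given the earlier stages, $\widehat{Su}(k)$ is a sum of the independent terms
$$X_b=\sum_{|m|_\infty<L}\hat S_0(m)\,e(-m\cdot t_b)\,\hat u(k-m).$$
Its mean is $\|S\|_1\hat u(k)$, which obeys (12). For the deviation there are two cases.

- If $|k|_\infty\ge2L$, then (10) and (11) give $|X_b|\lesssim K^{-\alpha}L^d|k|^{-\alpha}\le K^{-\beta}|k|^{-\alpha}$. Parseval's identity gives $\sum\mathbb E|X_b|^2\lesssim JK^{-2\alpha}L^d|k|^{-2\alpha}\lesssim K^{-1}|k|^{-2\alpha}$.
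- If $|k|_\infty<2L$, then $|X_b|\le\|u\|_\infty\|S_0\|_1\lesssim K^{-\alpha}$ and $\sum\mathbb E|X_b|^2\lesssim K^{-1-\alpha}$. The deviation is therefore $\lesssim K^{-(1+\alpha)/2}$, while $|k|^\alpha\le CK^{\alpha^2/d}\le CK^{(1+\alpha)/2-1/8}$.

In both cases Bernstein's inequality gives (12).

**The grains** Let
$$\gamma=K^{-1+3\beta/(d-1)},\qquad \mathcal C=\Psi_\gamma\big([-\tfrac12,\tfrac12]^d\big).$$
The curved cube $\mathcal C$ is bounded by translates of the faces in Appendix A.1. A *grain* centered at $x$ is a set $x+r\omega\mathcal C$. Here $\omega$ is a uniform rotation times an independent uniform factor in $[1,2]$. We take $r=c_2/K$, with $c_2$ so small that the grain lies within $1/(10dK)$ of $x$. Let $V$ be its mean volume, which is comparable to $K^{-d}$.

Draw the centers from a Poisson process of intensity $|v(x)|/V$, with independent marks $\omega$. Let $\Delta_K$ be the sum of the indicators of the grains, each multiplied by the sign of $v$ at its center. The expected number of grains is $\lesssim K^{d-1-3\beta}$, and by Bernstein's inequality so is the actual number. Hence
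$$\|\Delta_K\|_1+\operatorname{TV}(\Delta_K)\lesssim K^{-3\beta}. \tag{13}$$

Let $Y(k)$ be the Fourier transform of the indicator of $r\omega\mathcal C$. Then
$$|Y(k)|\le CK^{-3\beta/2}|k|^{-\alpha},\qquad\mathbb E|Y(k)|^2\le CK^{1-d}|k|^{-2\alpha}. \tag{14}$$
The first bound is Lemma 4(a) after scaling, or the trivial bound if $|r\omega^{\mathsf T}k|<1$. For the second, the perimeter of $\mathcal C$ is bounded uniformly in $\gamma$, so Plancherel's theorem gives $\int_{\rho\le|\xi|\le2\rho}|\hat1_{\mathcal C}|^2\le C/\rho$. With $\rho=r|k|$, the vector $r\omega^{\mathsf T}k$ has density at most $C\rho^{-d}$ on this shell.

**Moderate frequencies** Given $v$, the mean of $\hat\Delta_K(k)$ is $\psi(k)\hat v(k)$, where $\psi=\mathbb EY/V$. We have $|\psi|\le1$ everywhere. The smallness of the grains gives $|\psi|\ge1/2$ on $Z_K$. By (14) and Bernstein's inequality, the deviation from the mean is $\lesssim K^{-3\beta/2}|k|^{-\alpha}$. Together with (12), for large $K_0$ this proves
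$$|\hat\Delta_K(k)-\psi(k)\hat s(k)|\le K^{-\beta/2}|k|^{-\alpha} \tag{15}$$
for $0<|k|\le K^D$.

**High frequencies** A union bound cannot handle the infinitely many remaining $k$. Instead we use the fact that, in any one direction, only a few grains contribute at leading order.

Put $\tau=\gamma^{d-1}$. Let $\Omega$ be the set of directions for which the hypothesis of Lemma 4(b) fails for some face. It lies in finitely many caps of radius $C\gamma$ and bands of width $C\tau$. Its $\tau$-neighborhood thus has measure at most $C\gamma^{d-1}$.

For a fixed direction $\theta$, the number of grains for which $\omega^{\mathsf T}\theta$ points into this neighborhood is Poisson with mean $\lesssim K^{d-1-3\beta}\gamma^{d-1}=1$. Apply Bernstein's inequality on a $\tau$-net of the sphere. It follows that, simultaneously for all $k$, the number of grains with $\omega^{\mathsf T}k$ pointing into $\Omega$ is $\lesssim1$. By (14), these grains contribute $\lesssim K^{-3\beta/2}|k|^{-\alpha}$.

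Now let $|k|>K^D$. By Lemma 4(b) and $\gamma\tau\ge K^{-d}$, each other grain contributes at most $CK^{d^2/2}|k|^{-\alpha-1/2}$. There are at most $K^d$ of them, so their total is at most $CK^{-1}|k|^{-\alpha}$. Since $\hat s(k)=0$ here, (15) holds for all $k\ne0$.

**Boundedness** Because $\|v\|_\infty\le K^{-\beta/2}$, we can obtain the grains of each stage by thinning a marked Poisson process $\Pi_K$ of constant intensity $K^{-\beta/2}/V$. These processes can be taken independent.

Fix a ball of radius $1/K$. The number of grains of $\bigcup_{K'\le K}\Pi_{K'}$ whose *boundary* meets it is Poisson, with mean at most
$$C\sum_{K'\le K}K'^{-\beta/2}\,\frac{K'}K\le CK^{-\beta/2}.$$
This number exceeds $m_0$ with probability at most $CK^{-d-1}$. Take a union bound over $O(K^d)$ such balls. Except with probability $C/K$, every ball of radius $1/(2K)$ meets at most $m_0$ of these boundaries.

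Let $y\in\mathbb T^d$. If no new positive grain covers $y$, then $u(y)$ does not increase. Otherwise let $x$ be the center of such a grain. Then $v(x)>0$, so $u(x)\le0$. At most $m_0$ old boundaries meet the segment from $x$ to $y$, so $u(y)\le m_0$. Every new grain covering $y$ lies within $1/(2K)$ of $y$, so there are at most $m_0$ of them. Hence $u(y)+\Delta_K(y)\le2m_0$. The lower bound is symmetric, and the first part of (10) is preserved.

**Conclusion** Choose $K_0$ so large that $\sum_{K\ge K_0}K^{-\beta/2}\le\varepsilon$ and the failure probabilities of all stages sum to less than $1$. The sets $Z_K$ are disjoint, and $\hat s$ vanishes outside $Z_K$. On $Z_K$,
$$A_0+1\le|k|^\alpha|\psi(k)\hat s(k)|\le C_1-1 .$$
Thus (15) preserves the second part of (10), and with positive probability the construction never stops.

On that event, (13) shows that $u=\sum_K\Delta_K$ converges in $L^1$ to a function of bounded variation. It is integer valued and bounded by $2m_0$. Summing (15) over $K$ gives the required bounds with $Z=\bigcup_KZ_K$. ∎
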